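# Exact Penalization Characterizes Convergence to the Efficient Frontier in Cone Constrained Vector Optimization on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the whole efficient frontier of a cone constrained vector optimization problem can be approximated in the Hausdorff distance. The constraint is continuous on a compact set. The objectives are Lipschitz, may depend on two additional box constrained variables, and take values in a normed space ordered by a pointed closed convex cone with interior points. We first show that, with two or more criteria, the frontiers of the penalty problems converge for every objective if and only if the penalty term gives an error bound, in which case the penalty is exact. For convex problems, the necessary and sufficient condition is calmness for two criteria and the error bound for three or more. We then show that no method using approximate data does better. For a σ-compact class of constraints and a separable objective space, some deterministic or randomized method converges on all problems of the class if and only if one fixed penalty function does. As applications, we give a class of convex constraints on which two criteria can be handled and three cannot, and we characterize the pointed solid cones in $R^3$ whose affine constraints admit a convergent method.

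**Key words:** Calmness, Efficient frontier, Error bound, Exact penalty, Vector optimization with cone constraints

## 1. Introduction and Preliminaries

For a scalar objective on a compact set, the optimal values of exterior penalty problems converge without any constraint qualification. Exactness is a separate and stronger property. It is governed by calmness [2] and is guaranteed by an error bound [3]. Lower-order penalties are useful because Hölder error bounds are available much more often than Lipschitz ones [17].

Penalty functions for vector problems were considered by White [21]. Huang, Teo and Yang [9] related their exactness to calmness, and Ye [22] derived it from error bounds. Huang, Yang and Teo [10] studied convergence without assuming exactness. Under level-compactness and some further hypotheses, they proved that each efficient point is a (weak) limit of efficient points of the penalty problems, and that limits of penalized solutions are weakly efficient. Other penalty and barrier schemes produce individual efficient solutions [5, 6]. Generating the whole frontier is left as a question in [6]. Regularization of the Pareto set goes back to Molodtsov [18].

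The two estimates in [10] leave room for limit points far from the efficient frontier, and such points do occur. Consider, with the componentwise order, the convex problem

$$\inf\ \Big(x+\frac{x^2}{3+s},\ s\Big)\quad\text{s.t. } x,s\in[-1,1],\quad -x\leqslant 0 .$$

Its only efficient point is $(0,-1)$. Add $r\max\{-x,0\}^2$ to both criteria. For every $r>0$, the first criterion is then minimized only at points with $x<0$ and $s=1$. Hence the penalized frontiers accumulate at the dominated point $(0,1)$. (Thus "efficient" in the statement of [10, Proposition 2.1] must be read as "weakly efficient", as in its proof.)

This raises two questions. For which constraints does a penalty method recover the frontier and nothing else? When every penalty method fails, can another method succeed? We answer both for constraints on a compact set and Lipschitz objectives that may involve two additional variables. The necessary and sufficient condition for the penalized frontiers to converge for every objective is as follows (Theorem 2.1).

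| | one criterion | two criteria | three or more criteria |
|---|---|---|---|
| convex problems | none | calmness | error bound |
| Lipschitz problems | none | error bound | error bound |

So the scalar distinction between convergence and exactness disappears once there are two criteria. Our main result, Theorem 3.1, shows that the same table governs *all* methods that work with approximate data. On a σ-compact class of constraints, with a separable objective space, a convergent method exists if and only if the condition in the table holds for one penalty function common to the class. Theorems 3.2 and 3.3 apply this to convex inequalities and to affine conic constraints.

The sufficiency of the error bound is the known exact penalty principle [3, 22], and Lemma 2.1 adapts arguments of [10]. Each single constraint on a compact set has an error bound with some modulus [12, Proposition 3.2] (see also [16, Proposition 3.3]). The issue in Theorem 3.1 is therefore the existence of a *common* modulus. Its proof uses Vinokurov's idea [20] that approximation from inexact data restricts the Borel class of a problem, and it is close in spirit to the work of Jayne and Rogers on piecewise continuity [11]. The method we construct enlarges the ordering cone, as in [7]. To our knowledge, the characterizations in Theorems 2.1 and 3.1 are new.

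We now fix the notation. Let $X$, $Y\neq\{0\}$ and $Z$ be normed spaces. Let $C\subset Y$ be a pointed closed convex cone, let $e\in\operatorname{int}C$, and write $y\leqslant_C y'$ for $y'-y\in C$. The number of criteria is $\dim Y$. There is $c>0$ such that

$$-c\|y\|e\leqslant_C y\leqslant_C c\|y\|e\quad\forall y\in Y. \tag{1}$$

A point $y$ of $A\subset Y$ is *efficient* if $A\cap(y-C)=\{y\}$, and *weakly efficient* if $A\cap(y-\operatorname{int}C)=\emptyset$. We write $d(y,A)$ for the distance to a set and $d_H$ for the Hausdorff distance.

LEMMA 1.1 (see [4]). *If $A\subset Y$ is compact and $y\in A$, then $y'\leqslant_C y$ for some efficient point $y'$ of $A$. In particular, a continuous linear functional that is nonnegative on $C$ attains its minimum over $A$ at an efficient point.*

Let $X_1\subset X$ be nonempty and compact, and let $K\subset Z$ be a closed convex cone. A *constraint* is a continuous map $g:X_1\to Z$ for which

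$$X_0=X_0(g)=\{x\in X_1: g(x)\in-K\}$$

is nonempty. Put $\rho_g(x)=d(g(x),-K)$, $W=X_1\times[-1,1]^2$ and $W_0=X_0\times[-1,1]^2$. We also regard $\rho_g$ as a function on $W$. For $f:W\to Y$, consider

$$(\mathrm{VP})\qquad \inf f(x,s)\quad\text{s.t. }(x,s)\in W,\quad g(x)\in-K .$$

The variables $s$ allow the constraint to be part of a larger model. The objective need not depend on them.

A *gauge* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The penalty problem is

$$(\mathrm{PVP}_r^\varphi)\qquad \inf_{(x,s)\in W}F_r(x,s):=f(x,s)+r\varphi(\rho_g(x))e .$$

The penalties of [9, 10] correspond to $\varphi(t)=t^\alpha$. Let $E$ and $E_r$ be the sets of efficient points of $f(W_0)$ and $F_r(W)$, respectively.

DEFINITION 1.1. In the *Lipschitz setting*, all constraints and all Lipschitz objectives $f$ are *admissible*. In the *convex setting*, $X_1$ is convex, a constraint is admissible if $X_0(g)$ is convex, and an objective is admissible if it is Lipschitz and convex with respect to $\leqslant_C$.

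DEFINITION 1.2. A constraint $g$ satisfies the *error bound* $(\mathrm{EB}_\varphi)$ if there is $\kappa>0$ such that

$$d(x,X_0)\leqslant\kappa\varphi(\rho_g(x))\quad\forall x\in X_1 .$$

It satisfies the *calmness condition* $(\mathrm{CA}_\varphi)$ if, for every convex Lipschitz $h:X_1\to R$ ($X_1$ being convex), there is $r>0$ such that

$$h(x)+r\varphi(\rho_g(x))\geqslant\min_{X_0}h\quad\forall x\in X_1 .$$

We denote by $(\mathrm Q_\varphi)$ the condition in the table. It is void if $\dim Y=1$, it is $(\mathrm{CA}_\varphi)$ in the convex setting with $\dim Y=2$, and it is $(\mathrm{EB}_\varphi)$ otherwise.

Condition $(\mathrm{CA}_\varphi)$ says that the penalty is exact for scalar convex objectives. It follows from $(\mathrm{EB}_\varphi)$.

## 2. Convergence of the Efficient Frontiers of Penalty Problems

This section characterizes convergence for a fixed constraint and a fixed gauge. We begin with what holds without any regularity.

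LEMMA 2.1. *Let $f$ be continuous, $r_n\to+\infty$ and $y_n\in F_{r_n}(W)$.*

(i) *If $y_n-be\notin\operatorname{int}C$ for some $b\in R$ and all $n$, then a subsequence of $\{y_n\}$ converges to a point $f(\bar w)+pe$ with $\bar w\in W_0$ and $p\geqslant0$.*

(ii) *If $y\in E$ and $y_n\leqslant_C y+\eta_ne$ with $\eta_n\to0$, then $y_n\to y$. Moreover, $\sup_{y\in E}d(y,E_r)\to0$ as $r\to+\infty$.*

(iii) *If $y_n\in E_{r_n}$, then a subsequence converges to a weakly efficient point of $f(W_0)$.*

*Proof.* Choose $B$ with $-Be\leqslant_C f\leqslant_C Be$ on $W$. Write $y_n=f(w_n)+p_ne$, where $p_n=r_n\varphi(\rho_g(w_n))$.

(i) The hypothesis forces $p_n\leqslant b+B$, so $\rho_g(w_n)\to0$. Take a subsequence along which $w_n$ and $p_n$ converge.

(ii) Part (i) applies to each subsequence, and the resulting limit satisfies $f(\bar w)+pe\leqslant_C y$. Since $y$ is efficient, $f(\bar w)=y$ and $p=0$. Thus $y_n\to y$. By Lemma 1.1 we may take $y_n\in E_{r_n}$ with $y_n\leqslant_C y$, so $d(y,E_{r_n})\to0$. This convergence is uniform in $y$, because $E$ is totally bounded and distance functions are 1-Lipschitz.

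(iii) No $w\in W_0$ satisfies $y_n-f(w)\in\operatorname{int}C$. Hence (i) applies with $b=B$, and no $w\in W_0$ satisfies $f(\bar w)+pe-f(w)\in\operatorname{int}C$. Taking $w=\bar w$ gives $p=0$, and the assertion follows. □

Next we construct objectives that turn an arbitrarily small error in a scalar optimal value into an error of fixed size in the frontier. Each scalar problem is attached to a boundary point of the set of normalized weights. This boundary is empty for one criterion, finite for two, and infinite for three or more, which accounts for the first row of the table.

Assume $\dim Y\geqslant2$. Put $m=1$ and $I=\{1\}$ if $\dim Y=2$. Otherwise put $m=2$ and $I=\{1,2,\dots\}$. Fix a subspace $V=Re\oplus H$ of $Y$ with $\dim H=m$, and identify $H$ with the Euclidean space $R^m$, with norm $|\cdot|$. Choose $\gamma>0$ with $\|te+z\|\geqslant\gamma|z|$ for all $t\in R$ and $z\in H$.

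The cone $C\cap V$ is closed and pointed, and $e$ is interior to it in $V$. Hence

$$\Lambda=\{\lambda\in R^m: t+\langle\lambda,z\rangle\geqslant0\ \text{ whenever } te+z\in C\}$$

is a compact convex set with nonempty interior, and

$$te+z\in C\iff t+\langle\lambda,z\rangle\geqslant0\quad\forall\lambda\in\Lambda. \tag{2}$$

Choose boundary points $\lambda_k$ of $\Lambda$ and numbers $\delta_k\in(0,1]$, $k\in I$, such that the open balls $B(\lambda_k,2\delta_k)$ are pairwise disjoint. If $I$ is infinite, then $\delta_k\to0$. Let $\nu_k$ be an outer unit normal to $\Lambda$ at $\lambda_k$. Let $\chi_k$ equal $1$ on the closed ball of center $\lambda_k$ and radius $\delta_k$, and $0$ elsewhere. Put $\epsilon_k=\delta_k^2/4$.

Take $\beta>0$ so large that $[-\beta,\beta]^m$ contains all points within distance $1$ of $\Lambda$. We use $z=\beta(s_1,\dots,s_m)$ in place of the variable $s$.

Let $\mathcal H$ be the set of 1-Lipschitz functions $X_1\to[-1,1]$. In the convex setting we also require them to be convex. The set $\mathcal H$ is compact in the uniform norm. For $h=(h_k)\in\mathcal H^I$, define

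$$\sigma_k(z)=\min\{\langle\nu_k,z-\lambda_k\rangle,1\},\qquad q_k(x,z)=h_k(x)+\frac{h_k(x)^2}{3\beta+2+\sigma_k(z)},$$

$$\Psi(x,z)=\sup_{\lambda\in\Lambda}\Big\{\langle\lambda,z\rangle-\tfrac12|\lambda|^2+\sum_{k\in I}\epsilon_k\chi_k(\lambda)q_k(x,z)\Big\}, \tag{3}$$

$$f_h(x,z)=\Psi(x,z)e-z,\qquad T=\{te-\lambda: t\in R,\ \lambda\in\Lambda\}.$$

For each $\lambda$, at most one term of the sum in (3) is nonzero.

LEMMA 2.2. *Let $h,h'\in\mathcal H^I$, and let $S\subset X_1$ be nonempty and compact.*

(i) *The objective $f_h$ is admissible, and $\|f_h-f_{h'}\|_\infty\leqslant2\|e\|\sup_k\epsilon_k\|h_k-h_k'\|_\infty$.*

(ii) *If $\min_Sh_k=0$ for all $k$, then every efficient point of $f_h(S\times[-1,1]^2)$ lies in $T$.*

(iii) *Let $p:S\to[0,\infty)$ be continuous, and suppose that $\epsilon_kh_k(x^0)+2p(x^0)<0$ for some $k\in I$ and $x^0\in S$. Then $(f_h+pe)(S\times[-1,1]^2)$ has an efficient point $y$ with $d(y,T)\geqslant\gamma$.*

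*Proof.* (i) Since $|z-\lambda_k|\leqslant3\beta$, the denominator in $q_k$ is at least $2$. It is concave and 1-Lipschitz in $z$. On $[-1,1]\times[2,\infty)$, the function $(t,a)\mapsto t+t^2/a$ is convex, Lipschitz and nonincreasing in $a$, and its derivative in $t$ lies in $[0,2]$. Hence the $q_k$ are uniformly Lipschitz, and they are convex when the $h_k$ are. These properties pass to the supremum $\Psi$, and the estimate follows from the bound on the derivative.

We also record that $|q_k|\leqslant2$, that $q_k$ has the sign of $h_k$, and that $q_k\leqslant h_k/2$ where $h_k\leqslant0$.

(ii) Let $\pi$ be the Euclidean projection onto $\Lambda$, and put $\Psi_0(z)=\langle\pi(z),z\rangle-\frac12|\pi(z)|^2$. The projection inequality $\langle\lambda-\pi(z),z-\pi(z)\rangle\leqslant0$ gives

$$\langle\lambda,z\rangle-\tfrac12|\lambda|^2\leqslant\Psi_0(z)-\tfrac12|\lambda-\pi(z)|^2\quad\forall\lambda\in\Lambda. \tag{4}$$

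We claim that

$$\min_{x\in S}\Psi(x,z)=\Psi_0(z). \tag{5}$$

All $q_k$ are nonnegative for $x\in S$, so $\Psi(x,z)\geqslant\Psi_0(z)$. For the converse, note that $\pi(z)$ lies in at most one ball $B(\lambda_k,2\delta_k)$. Choose $x\in S$ with $h_k(x)=0$ for that $k$, or any $x\in S$ if there is no such $k$. For every other index $j$, the equality $\chi_j(\lambda)=1$ implies $|\lambda-\pi(z)|\geqslant\delta_j$, and so

$$\epsilon_jq_j(x,z)\leqslant\delta_j^2/2\leqslant\tfrac12|\lambda-\pi(z)|^2 .$$

By (4), $\Psi(x,z)\leqslant\Psi_0(z)$. This proves (5).

Now let $x\in S$ and $z\notin\Lambda$. By (5), there is $x'\in S$ with $\Psi(x',\pi(z))=\Psi_0(\pi(z))$. Then $f_h(x,z)-f_h(x',\pi(z))=te-(z-\pi(z))$, where

$$t\geqslant\Psi_0(z)-\Psi_0(\pi(z))=\langle\pi(z),z-\pi(z)\rangle\geqslant\langle\lambda,z-\pi(z)\rangle\quad\forall\lambda\in\Lambda .$$

By (2), this difference belongs to $C\setminus\{0\}$. Thus $f_h(x,z)$ can be efficient only if $z\in\Lambda$.

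(iii) Put $z_k=\lambda_k+\nu_k$, so that $\pi(z_k)=\lambda_k$ and $\sigma_k(z_k)=1$. Taking $\lambda=\lambda_k$ in (3), we get

$$\Psi(x,z)-\langle\lambda_k,z\rangle\geqslant-\tfrac12|\lambda_k|^2+\epsilon_kq_k(x,z). \tag{6}$$

We check that equality holds for $z=z_k$ and every $x$. We must show that, at $z=z_k$, the expression in braces in (3) is at most $\Psi_0(z_k)+\epsilon_kq_k(x,z_k)$. If $\chi_k(\lambda)=1$, this follows from (4). If all $\chi_j(\lambda)$ vanish, then $\frac12|\lambda-\lambda_k|^2\geqslant2\epsilon_k$. If $\chi_j(\lambda)=1$ with $j\neq k$, then $|\lambda-\lambda_k|\geqslant\delta_j+2\delta_k$, so $\frac12|\lambda-\lambda_k|^2\geqslant2\epsilon_j+2\epsilon_k$. In the last two cases, (4) bounds the expression by $\Psi_0(z_k)-2\epsilon_k$, which suffices.

The functional $te+z\mapsto t+\langle\lambda_k,z\rangle$ is nonnegative on $C\cap V$. By Lemma 1.1, applied in $V$, there is a minimizer $(\bar x,\bar z)$ of $\Psi(x,z)-\langle\lambda_k,z\rangle+p(x)$ over $S\times[-\beta,\beta]^m$ for which $y=f_h(\bar x,\bar z)+p(\bar x)e$ is efficient. From (6) and its equality case,

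$$\epsilon_kq_k(\bar x,\bar z)+p(\bar x)\leqslant\epsilon_kq_k(x,z_k)+p(x)\quad\forall x\in S. \tag{7}$$

For $x=x^0$ the right-hand side is negative. Hence $h_k(\bar x)\neq0$. For $x=\bar x$, inequality (7) then gives $\sigma_k(\bar z)\geqslant1$. Since $\nu_k$ is an outer unit normal, $\bar z$ is at Euclidean distance at least $1$ from $\Lambda$. Therefore $d(y,T)\geqslant\gamma$. □

LEMMA 2.3. *Let $\dim Y\geqslant2$ and let $g$ be admissible. Suppose that, for every $h\in\mathcal H^I$ with $\min_{X_0}h_k=0$ for all $k$, there is $r>0$ such that*

$$\epsilon_kh_k(x)+r\varphi(\rho_g(x))\geqslant0\quad\forall x\in X_1,\ k\in I. \tag{8}$$

*Then $g$ satisfies $(\mathrm Q_\varphi)$.*

*Proof.* Put $D=\max\{1,\operatorname{diam}X_1\}$. In the Lipschitz setting, take $h_k=-d(\cdot,X_0)/D$ for all $k$. In the convex setting with $\dim Y=2$, let $\tilde h$ be a convex Lipschitz function, and take for $h_1$ a small positive multiple of $\tilde h-\min_{X_0}\tilde h$.

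It remains to consider the convex setting with $\dim Y\geqslant3$. If $(\mathrm{EB}_\varphi)$ fails, there are $x_k\in X_1$ with

$$\epsilon_kd(x_k,X_0)>k\varphi(\rho_g(x_k)),\quad k=1,2,\dots .$$

Since $X_0$ is convex, there are $u_k\in X^*$ of norm one with $\min_{X_0}u_k-u_k(x_k)=d(x_k,X_0)$. Apply (8) to $h_k=(u_k-\min_{X_0}u_k)/D$. It gives $\epsilon_kd(x_k,X_0)\leqslant Dr\varphi(\rho_g(x_k))$ for all $k$, a contradiction when $k\geqslant Dr$. □

THEOREM 2.1. *In either setting, let $g$ be an admissible constraint and $\varphi$ a gauge. The following statements are equivalent:*

(i) *$d_H(E_r,E)\to0$ as $r\to+\infty$, for every admissible objective $f:W\to Y$;*

(ii) *$g$ satisfies $(\mathrm Q_\varphi)$.*

*Moreover, under $(\mathrm{EB}_\varphi)$ we have $E_r=E$ for every Lipschitz $f$ and all sufficiently large $r$.*

*Proof.* (i) ⇒ (ii). We may assume $\dim Y\geqslant2$. Let $h\in\mathcal H^I$ satisfy $\min_{X_0}h_k=0$ for all $k$, and take $f=f_h$. By Lemma 2.2 (ii), $E\subset T$. Choose $r$ with $d_H(E_r,E)<\gamma$. Lemma 2.2 (iii), with $S=X_1$ and $p=r\varphi(\rho_g)$, shows that (8) holds with $2r$ in place of $r$. Now apply Lemma 2.3.

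(ii) ⇒ (i). If $\dim Y=1$, weakly efficient points are efficient, and Lemma 2.1 gives the result.

Suppose that $(\mathrm{EB}_\varphi)$ holds and that $f$ is $L$-Lipschitz in $x$. Let $x\in X_1\setminus X_0$, and let $x'$ be a nearest point of $X_0$. By (1),

$$F_r(x,s)-f(x',s)\geqslant_C(r-cL\kappa)\varphi(\rho_g(x))e .$$

For $r>cL\kappa$, each value of $F_r$ at an infeasible point therefore lies in $f(W_0)+\operatorname{int}C$. Hence $E_r=E$.

Finally, consider the convex setting with $\dim Y=2$, under $(\mathrm{CA}_\varphi)$. In suitable coordinates, $C=R^2_+$, $e=(1,1)$ and $f=(f^1,f^2)$ with convex components. Put $v^i=\min_{W_0}f^i$. Apply $(\mathrm{CA}_\varphi)$ to the convex Lipschitz functions $x\mapsto\min_sf^i(x,s)$. For large $r$, every $y\in F_r(W)$ satisfies $y^1\geqslant v^1$ and $y^2\geqslant v^2$.

By Lemma 2.1, it suffices to show that a weakly efficient limit $y$ of points $y_n\in E_{r_n}$, with $r_n\to+\infty$, is efficient. If it is not, then after interchanging the coordinates if necessary, there is $w\in W_0$ with $f^1(w)=y^1$ and $f^2(w)<y^2$. We must have $y^1=v^1$. Indeed, otherwise a short step from $w$ towards a minimizer of $f^1$ on $W_0$ would give a value strictly below $y$ in both coordinates. Consequently $f^1(w)\leqslant y_n^1$ and $f^2(w)<y_n^2$ for large $n$. This contradicts $y_n\in E_{r_n}$. □

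COROLLARY 2.1. *Let $X_1$ be convex, let $g$ be an admissible Lipschitz constraint with $X_0\neq X_1$, and let $\dim Y\geqslant2$. If $\varphi(t)=t^\alpha$ with $\alpha>1$, then $E_r$ fails to converge to $E$ for some admissible objective.*

*Proof.* Take $x\in X_1\setminus X_0$, put $h=\|\cdot-x\|$, and let $a$ minimize $h$ on $X_0$. At $a+\tau(x-a)$, the function $h$ equals $h(a)-\tau\|x-a\|$, while $\varphi(\rho_g)=O(\tau^\alpha)$. Thus $(\mathrm{CA}_\varphi)$ fails, and so does $(\mathrm{EB}_\varphi)$. □

*Remark 2.1.* (a) By Corollary 2.1, neither the Slater condition nor linear independence of the active gradients makes the quadratic penalty reliable for frontiers.

(b) The additional variables matter only for the implication (i) ⇒ (ii). They cannot be omitted altogether. If $X_0$ is a single point and $f$ depends on $x$ alone, Lemma 2.1 gives convergence for every gauge.

## 3. Convergence of Arbitrary Methods

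In this section $Y$ is separable, and $\mathcal G$ is a set of admissible constraints with a metric satisfying $d_{\mathcal G}(g,g')\geqslant\|g-g'\|_\infty$. We assume that $\mathcal G$ is *σ-compact*, that is, the union of compact sets $\mathcal G_1\subset\mathcal G_2\subset\cdots$.

Examples are the families that depend continuously on a parameter in an open or closed subset of a Euclidean space. If $\dim Z<\infty$, further examples are the class of all Lipschitz constraints and the class of all $K$-convex Lipschitz constraints. For smooth classes, the metric may also measure derivatives.

### 3.1. UNIVERSALITY OF PENALTY METHODS

We allow a method to do anything with increasingly accurate data.

DEFINITION 3.1. A *data sequence* for a problem $(f,g)$ consists of admissible objectives $f_n$ and constraints $g_n\in\mathcal G$ with

$$\|f_n-f\|_\infty+d_{\mathcal G}(g_n,g)\leqslant1/n .$$

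A *method* assigns to each finite list $(f_1,g_1),\dots,(f_n,g_n)$ a random nonempty compact set $M_n\subset Y$. It *converges on $\mathcal G$* if, for every admissible $f$, every $g\in\mathcal G$, every data sequence for $(f,g)$ and every $\eta>0$,

$$\operatorname{Prob}\{d_H(M_n,E)<\eta\}>1/2\quad\text{for all sufficiently large }n .$$

No rate, stopping rule or computability is required. A method may, for example, solve the approximate problems globally. The definition covers every convergent algorithm whose iterations request finitely many values of $f$ and $g$, each to a positive accuracy of its choice, since one simply waits until that accuracy is available. It does not cover oracles that return exact real numbers.

LEMMA 3.1. *Let $\omega_i:[0,\infty)\to[0,1]$, $i=1,2,\dots$, be nondecreasing, with $\omega_i(t)\to0$ as $t\downarrow0$. Then there is a gauge $\varphi$ with $\varphi(t)\geqslant t$ and $\omega_i\leqslant2^i\varphi$ for all $i$.*

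*Proof.* Put $\omega=\sum_i2^{-i}\omega_i$ and $\varphi(t)=t+\int_1^2\omega(\tau t)\,d\tau$. □

THEOREM 3.1. *Let $Y$ be separable and $\mathcal G$ be σ-compact. In either setting, the following statements are equivalent:*

(i) *some method converges on $\mathcal G$;*

(ii) *there is a gauge $\varphi$ such that $d_H(E_r,E)\to0$ as $r\to+\infty$, for every $g\in\mathcal G$ and every admissible $f:W\to Y$;*

(iii) *there is a gauge $\varphi$ such that every $g\in\mathcal G$ satisfies $(\mathrm Q_\varphi)$, with constants that may depend on $g$.*

*When they hold, the method in* (i) *can be chosen deterministic, using finitely many values of $f_n$ and $g_n$ at step $n$.*

*Proof.* Statements (ii) and (iii) are equivalent by Theorem 2.1.

(i) ⇒ (iii). We may assume $\dim Y\geqslant2$. Fix $j$ and put

$$\Pi=\{(g,h)\in\mathcal G_j\times\mathcal H^I:\ \min_{X_0(g)}h_k\leqslant0\ \ \forall k\},$$

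$$N_j=\{(g,h)\in\mathcal G_j\times\mathcal H^I:\ \min_{X_0(g)}h_k=0\ \ \forall k\}.$$

Equip $\mathcal G_j\times\mathcal H^I$ with the metric

$$\Delta((g,h),(g',h'))=d_{\mathcal G}(g,g')+2\|e\|\sup_k\epsilon_k\|h_k-h'_k\|_\infty .$$

It induces the product topology, which is compact. If $g_n\to g$, $x_n\in X_0(g_n)$ and $x_n\to x$, then $x\in X_0(g)$. Hence $\Pi$ is closed, and so compact.

We first show that $N_j$ is σ-compact. For $a_1,\dots,a_n\in\Pi$, run the method on the corresponding problems $(f_h,g)$. Say that the list $(a_1,\dots,a_n)$ is *accepted* if

$$\operatorname{Prob}\{d(y,T)<\gamma/2\ \ \forall y\in M_n\}>1/2 .$$

Let $a\in\Pi$ and suppose that $\Delta(a_n,a)\leqslant1/n$ for all $n$. By Lemma 2.2 (i), this gives a data sequence for the problem defined by $a$. If $a\in N_j$, that problem has $E\subset T$, by Lemma 2.2 (ii). If $a\notin N_j$, it has an efficient point at distance at least $\gamma$ from $T$, by Lemma 2.2 (iii) with $S=X_0(g)$ and $p=0$. Use Definition 3.1 with $\eta=\gamma/2$. In the first case, all sufficiently long lists $(a_1,\dots,a_n)$ are accepted. In the second case, all sufficiently long lists are rejected.

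Choose a finite $1/n$-net $\Pi_n$ of $\Pi$ for each $n$. Let $\Omega_l$ be the set of all $(a,a_1,a_2,\dots)\in\Pi\times\prod_n\Pi_n$ such that $\Delta(a_n,a)\leqslant1/n$ for every $n$, and $(a_1,\dots,a_n)$ is accepted for every $n\geqslant l$. Each acceptance condition involves finitely many coordinates from finite sets. Hence $\Omega_l$ is closed, and so compact. By the preceding paragraph, $N_j$ is the union over $l$ of the projections of the sets $\Omega_l$ to $\Pi$. Thus $N_j$ is σ-compact.

Consequently, $\bigcup_jN_j$ is the union of a sequence of nonempty compact sets $P_i$. Define

$$\omega_i(t)=\sup\{-\epsilon_kh_k(x):\ (g,h)\in P_i,\ k\in I,\ x\in X_1,\ \rho_g(x)\leqslant t\}.$$

This function is nondecreasing, with values in $[0,1]$. We claim that it tends to $0$ as $t\downarrow0$. Otherwise there are $\eta>0$, $(g_n,h^n)\in P_i$, $k_n\in I$ and $x_n\in X_1$ such that

$$\rho_{g_n}(x_n)\to0,\qquad \epsilon_{k_n}h^n_{k_n}(x_n)\leqslant-\eta .$$

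Only finitely many $k$ have $\epsilon_k\geqslant\eta$. Passing to a subsequence, we may assume that $k_n=k$, $x_n\to x$ and $(g_n,h^n)\to(g,h)\in P_i$. Then $x\in X_0(g)$ and $h_k(x)<0$. This contradicts $\min_{X_0(g)}h_k=0$.

Let $\varphi$ be the gauge given by Lemma 3.1. Suppose that $g\in\mathcal G$ and that $\min_{X_0(g)}h_k=0$ for all $k$. Then $(g,h)$ lies in some $P_i$, so

$$-\epsilon_kh_k(x)\leqslant\omega_i(\rho_g(x))\leqslant2^i\varphi(\rho_g(x))\quad\forall x\in X_1,\ k\in I .$$

Lemma 2.3 now gives (iii).

(iii) ⇒ (i). Each $\rho_g$ is bounded, so changing the gauge on $[1,\infty)$ does not affect $(\mathrm Q_\varphi)$. We may therefore assume that $\varphi$ is uniformly continuous. Define $\tau_n\to0$ and $r_n\to+\infty$ by

$$\tau_n^4=2/n+\sup\{|\varphi(t)-\varphi(t')|:|t-t'|\leqslant2/n\},\qquad r_n=\tau_n^{-2}.$$

The functionals in $Y^*$ that are nonnegative on $C$ and equal to $1$ at $e$ form a weak\*-compact set. Since $Y$ is separable, it has a weak\*-dense sequence $\{\mu_i\}$. The functional $\mu=\sum_i2^{-i}\mu_i$ is positive on $C\setminus\{0\}$, and $\mu(e)=1$. Put $L_ny=y+\tau_n\mu(y)e$.

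The set $\mathcal G_n$ is equicontinuous. Hence there is a map $J_n:W\to W$ with finite range such that

$$\|J_nw-w\|\leqslant n^{-2},\qquad|\rho_g(J_nw)-\rho_g(w)|\leqslant1/n\quad\forall w\in W,\ g\in\mathcal G_n .$$

The method returns the set $M_n$ of efficient points of the finite set $G_n(W)$, where

$$G_n(w)=L_n\big[f_n(J_nw)+r_n\varphi(\rho_{g_n}(J_nw))e\big].$$

Fix a problem $(f,g)$ and a data sequence. For large $n$, the maps $f_n\circ J_n$ and $\rho_{g_n}\circ J_n$ are uniformly within $2/n$ of $f$ and $\rho_g$. Therefore

$$\|G_n-L_nF_{r_n}\|_\infty=O(\tau_n^2). \tag{9}$$

Let $w_n$ be any points with $G_n(w_n)\in M_n$, and write $y_n=F_{r_n}(w_n)=f(w_n)+p_ne$. By (9), $G_n(w_n)=(1+\tau_n)p_ne+O(1)$, while $G_n=O(1)$ on $W_0$. Efficiency and (1) thus force $\{p_n\}$ to be bounded. It follows that $\{y_n\}$ is relatively compact and that

$$G_n(w_n)-y_n\to0. \tag{10}$$

By Lemma 1.1, choose $y_n'=F_{r_n}(w_n')\in E_{r_n}$ with $c_n:=y_n-y_n'\in C$. By (9),

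$$G_n(w_n)-G_n(w_n')=c_n+\tau_n\mu(c_n)e+O(\tau_n^2).$$

The left-hand side is not in $\operatorname{int}C$, so (1) gives $\mu(c_n)=O(\tau_n)$. By Lemma 2.1 (iii), $\{c_n\}$ is relatively compact. Each of its limit points lies in $C$ and is annihilated by $\mu$. Hence $c_n\to0$. Theorem 2.1 gives $d(y_n',E)\to0$. Together with (10), this proves $\sup_{y\in M_n}d(y,E)\to0$.

Conversely, let $y=f(w)\in E$ with $w\in W_0$. Then $G_n(w)\to y$. Choose $G_n(w_n)\in M_n$ with $G_n(w_n)\leqslant_CG_n(w)$. By (1), (10) and Lemma 2.1 (ii), $G_n(w_n)\to y$. Since $E$ is totally bounded, $\sup_{y\in E}d(y,M_n)\to0$. Thus $d_H(M_n,E)\to0$. □

*Remark 3.1.* (a) Suppose that some method converges on $\mathcal G$ for convex problems with three criteria. By Theorems 3.1 and 2.1, one penalty function is then exact on $\mathcal G$ for all Lipschitz objectives, convex or not, with any number of criteria.

(b) The σ-compactness assumption cannot be dropped. Consider all continuous inequalities on $[-1,1]$ with feasible set $[-1,0]$. A method may replace each of them by $x\leqslant0$, so (i) holds. Given $\varphi$, however, the constraint $g(x)=\varphi^{-1}(\varphi(1)\max\{x,0\}^2)$ violates $(\mathrm{CA}_\varphi)$.

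### 3.2. CONVEX INEQUALITIES AND AFFINE CONIC CONSTRAINTS

In this subsection $d_{\mathcal G}$ is the uniform distance. Existence of multipliers is known to be weaker than a Lipschitz error bound [1]. The next result shows that this gap can separate convergence of the $l_1$ penalty from the failure of every method.

THEOREM 3.2. *There is a compact class $\mathcal G$ of convex Lipschitz inequalities $g(x)\leqslant0$ on $X_1=[-1,1]^2$ with the following properties in the convex setting.*

(i) *If $\dim Y=2$ and $\varphi(t)=t$, then $d_H(E_r,E)\to0$ for all $g\in\mathcal G$ and all admissible $f$.*

(ii) *If $\dim Y\geqslant3$, then no method converges on $\mathcal G$.*

*Proof.* For $k\geqslant1$, put $t_k=2^{-k}$ and $\ell_k(x)=2t_kx_1-t_k^2-x_2$. Let $\mathcal G$ consist of the functions

$$g_\theta(x)=\max\Big\{-x_2,\ \sup_k\theta_k\ell_k(x)\Big\},\qquad\theta\in\prod_k[0,2^{-k}].$$

The map $\theta\mapsto g_\theta$ is continuous, so $\mathcal G$ is compact.

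(i) We verify $(\mathrm{CA}_\varphi)$. Let $h$ be convex and Lipschitz, with minimizer $a$ on $X_0$. It suffices to show that $a$ minimizes $h$ on a polytope $P$ defined in $X_1$ by $x_2\geqslant0$ and finitely many inequalities $\ell_k\leqslant0$ with $\theta_k>0$. Indeed, Hoffman's bound [8] then gives $d(x,P)\leqslant\kappa\rho_{g_\theta}(x)$ on $X_1$, and calmness follows.

If only finitely many $\theta_k$ are positive, take $P=X_0$. If $a_2>0$, then all but finitely many $\ell_k$ are negative on a fixed neighbourhood of $a$. Thus $X_0$ coincides near $a$ with such a polytope, and a local minimizer of $h$ on it is global.

In the remaining case, $a_2=0$ and $a_1\leqslant t_k/2$ for infinitely many $k$, so $a_1\leqslant0$. Let $x\in X_1$ with $x_2>0$. For $0<\tau\leqslant x_2$,

$$\ell_k(a+\tau(x-a))\leqslant2t_k\tau-t_k^2-\tau x_2\leqslant\tau^2-\tau x_2\leqslant0\quad\forall k .$$

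Hence $a+\tau(x-a)\in X_0$, and convexity gives $h(x)\geqslant h(a)$. By continuity, we may take $P=X_1\cap\{x_2\geqslant0\}$. Theorem 2.1 now gives (i).

(ii) Given a gauge $\varphi$, choose a positive nonincreasing sequence $\theta$ with $\theta_k\leqslant2^{-k}$ and $\varphi(\theta_k)\leqslant t_k^3$. At $x^k=(t_k,0)$ we have $\ell_j(x^k)=t_j(2t_k-t_j)$. This number is nonpositive for $j<k$, at most $t_k^2$ for all $j$, and equal to $t_k^2$ for $j=k$. Therefore

$$\varphi(\rho_{g_\theta}(x^k))\leqslant t_k^3,\qquad d(x^k,X_0)\geqslant t_k^2/\sqrt2 .$$

So $g_\theta$ violates $(\mathrm{EB}_\varphi)$, and Theorem 3.1 applies. □

Our last result concerns affine constraints. Every closed convex cone in $R^2$ is polyhedral, so Hoffman's bound gives a convergent method for affine constraints on a box. In $R^3$, the answer depends on how the faces are arranged. A set is *scattered* if each of its nonempty subsets has an isolated point. The sufficiency part below is one step of facial reduction, in the manner of [14, 15].

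THEOREM 3.3. *Let $K\subset R^3$ be a pointed closed convex cone with nonempty interior, and let $A$ be the set of inner unit normals of its two-dimensional faces. Let $X_1=[-1,1]^n$ with $n\geqslant1$, let $\mathcal G$ consist of all affine constraints $g:X_1\to R^3$, and let $\dim Y\geqslant2$. In either setting, some method converges on $\mathcal G$ if and only if $A$ is scattered.*

*Proof.* The class $\mathcal G$ is closed in a finite dimensional space, so it is σ-compact. Let $K^*$ be the dual cone, let $\Sigma$ be the compact set of unit vectors in its boundary, and put $K_u=K\cap u^\perp$. The set $A\subset\Sigma$ is countable, since two-dimensional faces have disjoint interiors in the boundary of $K$.

For $u\in\Sigma\setminus A$, the face $K_u$ is a ray, and we denote its unit generator by $p(u)$. As such points $u$ tend to $u'\in\Sigma$, every limit point of $p(u)$ lies in $K_{u'}$. In particular, $p$ is continuous on $\Sigma\setminus A$.

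Suppose that $A$ is scattered. A scattered subset of a separable metric space is a $G_\delta$ set [13], so $\Sigma\setminus A$ is σ-compact. The unit vectors of $K^*$ are therefore covered by a sequence of nonempty compact sets $\Sigma_i$ of unit vectors, each of which is a single point of $A$, a subset of $\Sigma\setminus A$, or a subset of $\operatorname{int}K^*$. Put

$$\omega_i(t)=\sup\{d(z,K_u):u\in\Sigma_i,\ |z|\leqslant1,\ \langle u,z\rangle\leqslant0,\ d(z,K)\leqslant t\}.$$

Let $(u_l,z_l)\to(u,z)$, where $(u_l,z_l)$ is allowed in this supremum for $t=t_l\to0$. Then $z\in K_u$. In each of the three cases, $d(z,K_{u_l})\to0$. Hence $\omega_i(t)\to0$ as $t\downarrow0$. Let $\varphi$ be the gauge of Lemma 3.1.

Take $g\in\mathcal G$. If $-g(X_1)$ meets $\operatorname{int}K$, the Slater condition gives a Lipschitz error bound on the bounded set $X_1$ [19], and so $(\mathrm{EB}_\varphi)$ holds. Otherwise, by separation, some $u$ in some $\Sigma_i$ is nonpositive on $-g(X_1)$. Then $X_0=\{x\in X_1:-g(x)\in K_u\}$, and $K_u$ is polyhedral. Put $B=\max\{1,\|g\|_\infty\}$. Hoffman's bound gives

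$$d(x,X_0)\leqslant\kappa\,d(-g(x),K_u)\leqslant\kappa B\,\omega_i(\rho_g(x))\leqslant\kappa B2^i\varphi(\rho_g(x))\quad\forall x\in X_1 .$$

By Theorem 3.1, a convergent method exists.

Conversely, suppose that $A$ contains a nonempty set $\{u_1,u_2,\dots\}$ without isolated points, and let $\varphi$ be any gauge. Since $K_{u_k}$ is a planar sector, there is $l_k\in(0,1]$ such that, for every unit vector $p\in K_{u_k}$, one of the points $p\pm l_k(u_k\times p)$ belongs to $K_{u_k}$. By the observation on limit points, $u_k$ has an open neighbourhood $U_k$ in $\Sigma$ such that

$$\min_\pm\varphi\big(d(p(u)\pm l_k(u\times p(u)),K)\big)<l_k/k\quad\forall u\in U_k\setminus A. \tag{11}$$

The closure of $\{u_k\}$ is compact and has no isolated points. Each set $\bigcup_{k\geqslant j}U_k$ meets it in a dense open subset. Since $A$ is countable, Baire's theorem gives a point $u\in\Sigma\setminus A$ that lies in infinitely many $U_k$. Put

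$$g(x)=-p(u)-x_1(u\times p(u)).$$

Its values lie in $u^\perp$, so $X_0=\{x\in X_1:x_1=0\}$. By (11), there is a sign $\zeta\in\{-1,1\}$ such that $\varphi(\rho_g(x))<l_k/k$ at $x_1=\zeta l_k$, for infinitely many $k$. The function $h(x)=-\zeta x_1$ then violates $(\mathrm{CA}_\varphi)$, and so $(\mathrm{EB}_\varphi)$ fails as well. Since $\varphi$ was arbitrary, Theorem 3.1 shows that no method converges on $\mathcal G$. □

*Remark 3.2.* Both alternatives occur. The set $A$ is empty for the cone over any strictly convex planar body. It is not scattered for the cone over the Minkowski sum $\sum_k2^{-k}[-v_k,v_k]$, where $\{v_k\}$ is dense in the unit circle. For this last cone, the optimal values of scalar penalty problems converge for every gauge, yet no method recovers the frontiers of all convex problems with two criteria and an affine constraint.

## References

1. Bauschke, H.H., Borwein, J.M. and Tseng, P. (2000), Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *Journal of Convex Analysis* 7, 395–412.
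2. Burke, J.V. (1991), Calmness and exact penalization, *SIAM Journal on Control and Optimization* 29, 493–497.
3. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
4. Corley, H.W. (1980), An existence result for maximizations with respect to cones, *Journal of Optimization Theory and Applications* 31, 277–281.
5. Fukuda, E.H., Graña Drummond, L.M. and Raupp, F.M.P. (2016), An external penalty-type method for multicriteria, *TOP* 24, 493–513.
6. Fukuda, E.H., Graña Drummond, L.M. and Raupp, F.M.P. (2018), A barrier-type method for multiobjective optimization, arXiv:1803.11379.
7. Henig, M.I. (1982), Proper efficiency with respect to cones, *Journal of Optimization Theory and Applications* 36, 387–407.
8. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, 263–265.
9. Huang, X.X., Teo, K.L. and Yang, X.Q. (2006), Calmness and exact penalization in vector optimization with cone constraints, *Computational Optimization and Applications* 35, 47–67.
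10. Huang, X.X., Yang, X.Q. and Teo, K.L. (2006), Convergence analysis of a class of penalty methods for vector optimization problems with cone constraints, *Journal of Global Optimization* 36, 637–652.
11. Jayne, J.E. and Rogers, C.A. (1982), First level Borel functions and isomorphisms, *Journal de Mathématiques Pures et Appliquées* 61, 177–205.
12. Kohlenbach, U., López-Acedo, G. and Nicolae, A. (2017), Moduli of regularity and rates of convergence for Fejér monotone sequences, arXiv:1711.02130.
13. Kuratowski, K. (1966), *Topology*, Vol. I, Academic Press, New York.
14. Lindstrom, S.B., Lourenço, B.F. and Pong, T.K. (2023), Error bounds, facial residual functions and applications to the exponential cone, *Mathematical Programming* 200, 229–278.
15. Lourenço, B.F. (2021), Amenable cones: error bounds without constraint qualifications, *Mathematical Programming* 186, 1–48.
16. Liu, T. and Lourenço, B.F. (2022), Convergence analysis under consistent error bounds, arXiv:2008.12968.
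17. Luo, Z.Q., Pang, J.S. and Ralph, D. (1996), *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press.
18. Molodtsov, D.A. (1978), Regularization of a set of Pareto points, *USSR Computational Mathematics and Mathematical Physics* 18(3), 68–74.
19. Robinson, S.M. (1975), An application of error bounds for convex programming in a linear space, *SIAM Journal on Control* 13, 271–273.
20. Vinokurov, V.A. (1971), On the concept of regularizability of discontinuous mappings, *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki* 11, 1097–1112 (in Russian).
21. White, D.J. (1984), Multiobjective programming and penalty functions, *Journal of Optimization Theory and Applications* 43, 583–599.
22. Ye, J.J. (2012), The exact penalty principle, *Nonlinear Analysis* 75, 1642–1654.
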